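\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Necessary and sufficient conditions for mean-square stability of scalar linear neutral stochastic equations under arbitrary bounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exactly when a scalar linear stochastic delay equation, with delay in the drift and in the diffusion and with a neutral coefficient $\ka\in[0,1)$, is mean-square exponentially stable for every bounded time-dependent delay. The criterion consists of three explicit inequalities. It shows that the Halanay--Razumikhin condition is not necessary, already for $\ka=0$. For equations with Markovian switching and a common $\ka$, the same criterion with averaged coefficients is necessary and sufficient under fast switching. When the effective delayed feedback is nonnegative in every mode, we also decide, apart from a borderline case, whether any irreducible chain stabilizes the equation against all delays. Without switching, we obtain the exact stability regions of a drift-implicit scheme and, for steps shorter than the relaxation time of the drift, of an Euler--Maruyama scheme. Finally, a counterexample shows that a recent stability theorem for another form of the neutral Euler--Maruyama scheme fails for general Borel delays.

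\medskip\noindent{\bf Key words.} neutral stochastic delay equations; delay-independent stability; necessary and sufficient conditions; Markovian switching; Euler--Maruyama approximations

\medskip\noindent{\bf Mathematics subject classification.} 60H10, 34K50, 34K40, 65C30
\end{abstract}

\section{Introduction}

This work concerns the mean-square stability of stochastic delay equations when nothing is known about the delay except that it is a bounded function of time. Delays caused by sampling or scheduling are of this kind. They jump, and they violate the usual bound $\sup\delta'<1$.

Yang and Tran \cite{YT} asked for a stability criterion that covers all such delays and is explicit in the coefficients and in the generator of a switching chain. They gave a sufficient condition for nonlinear neutral systems. Like the methods of Halanay and Razumikhin \cite{Hal,Mao96,BB} and the comparison method of \cite{NT}, their argument uses only second moments at single times. For the standard test equation
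\begin{equation}\label{test}
dX(t)=\big[-aX(t)+bX(t-\delta(t))\big]dt+\big[\sigma X(t)+\nu X(t-\delta(t))\big]dw(t),
\end{equation}
this approach leads to the condition
\begin{equation}\label{halanay}
F(1)<0,\quad F(-1)<0,\qquad\text{where}\quad F(\rho)=-2a+\sigma^2+\nu^2+2(b+\sigma\nu)\rho .
\end{equation}
Exact criteria are available for time-invariant delays \cite{AMR,AT}, and operator conditions characterize the stability of a given time-varying system \cite{Briat}. We know of no explicit condition that is both necessary and sufficient under arbitrary delays, even for \eqref{test}. What is the true threshold?

The first part of the paper answers this question. Eq.~\eqref{test} is mean-square exponentially stable for every bounded Borel delay if and only if
\begin{equation}\label{answer}
a>0,\qquad F(1)<0,\qquad F\big(\min\{b,0\}/a\big)\le0 .
\end{equation}
To interpret this, suppose that the present and delayed values have second moment $1$ and cross moment $\rho$. The second moment then changes at rate $F(\rho)$, and \eqref{halanay} guards against every $\rho\in[-1,1]$. We show that no delay can drive $\rho$ below $\min\{b,0\}/a$ along a growing solution, and that periodic delays exploit the whole remaining range. For $b>0$ this requires a delay that jumps among many stored past values.

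After a change of coefficients, \eqref{answer} remains exact for neutral equations with neutral coefficient $\ka\in[0,1)$ (Corollary \ref{cor}). With averaged coefficients it is exact under fast Markovian switching (Theorem \ref{main}). If the last inequality is strict, the required switching speed does not depend on the size of the delay. Theorem \ref{anyQ} treats chains of arbitrary speed. Under a sign condition, and apart from a borderline case, it decides whether some irreducible chain stabilizes a given family of modes against all delays. All our equations are scalar and linear, with the same $\ka$ in every mode.

The second part asks which numerical solutions inherit this stability. For variable delays, sufficient conditions are given in \cite{WG,GXW,LL,NT,YT}. Without switching, we find exact regions for an Euler--Maruyama (EM) scheme with step $\e$ satisfying $a\e<1$ and for a drift-implicit scheme. These are counterparts of the delay-free regions in \cite{Hig}. The placement of the neutral term matters. Example \ref{counter} shows that the scheme of \cite{YT}, in which it lags by one step, can lose stability under all the hypotheses of \cite[Theorem 4.3]{YT}.

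Several of our tools are borrowed. The first-crossing argument is that of \cite{NT,YT}. Averaging of fast chains is classical \cite{YZ}; see \cite{WSZM} for slow--fast systems with small delay. Destabilization by holding a past value goes back to Myshkis, and traces were used to study the growth of matrix products in \cite{CZ}. For $b=0$ the cross moments obey a known identity, recalled in \cite[Section 1]{Briat}. The new ingredients are the lower bound \eqref{key}, valid for every delay, and the construction in Lemma \ref{random}.

Section \ref{sec:for} sets up the problem. Section \ref{sec:exact} treats the exact solutions, and Section \ref{sec:num} treats the approximations and gives examples. Section \ref{sec:con} lists what remains open.

\paragraph{Notation.} We write $x\wedge y=\min\{x,y\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The indicator of $A$ is $\one_A$, and $\one$ is the column vector of ones. Expectation with initial mode $i$ is $\E_i$.

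\section{Formulation}\label{sec:for}

Let $w$ be a $d$-dimensional Brownian motion. Let $\al$ be an irreducible Markov chain on $\M=\{1,\dots,m_0\}$ with generator $Q=(q_{ij})$, stationary row vector $\pi$, and $\al(0)=i_0$. We assume that $w$, $\al$, and an initial $\sigma$-algebra $\mathcal F_0$ are independent, and use the augmented filtration $\{\mathcal F_t\}$ that they generate. The speed of the chain is measured by
\[
\tau(Q)=\int_0^\infty\chi(t)\,dt,\qquad \chi(t)=\max_i\sum_j\big|(e^{tQ})_{ij}-\pi_j\big| .
\]
The function $\chi$ is nonincreasing and at most $2$, and $\tau(nQ)=\tau(Q)/n$. If $m_0=1$, then $\tau(Q)=0$. For a positive probability vector $\pi$, let $\mathcal Q_\pi$ be the set of irreducible generators with stationary distribution $\pi$.

Fix $\ka\in[0,1)$, $a_i,\hat b_i\in\R$, and $\sigma_i,\hat\nu_i\in\R^d$. A \emph{delay} is a Borel function $\delta:[0,\infty)\to[0,r]$, for some $r>0$. Put $\theta(t)=t-\delta(t)$ for $t\ge0$ and $\theta(t)=t$ for $t<0$. We study
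\begin{equation}\label{eq}
\begin{aligned}
d\big[X(t)-\ka X(\theta(t))\big]={}&\big[-a_{\al(t)}X(t)+\hat b_{\al(t)}X(\theta(t))\big]dt\\
&+\big[\sigma_{\al(t)}X(t)+\hat\nu_{\al(t)}X(\theta(t))\big]^\top dw(t),\qquad t\ge0 .
\end{aligned}
\end{equation}
On $[-r,0]$ we prescribe $X=\xi$, where $\xi$ is a bounded $\mathcal F_0$-measurable random element of $C([-r,0],\R)$. Solutions are progressively measurable with locally bounded paths. They need not be continuous.

Set $Z(t)=X(t)-\ka X(\theta(t))$ and $U(t)=(1-\ka)X(\theta(t))$ for $t\ge-r$. Writing $\theta^k$ for the $k$th iterate of $\theta$, we have
\begin{equation}\label{series}
X(t)=\sum_{k\ge0}\ka^kZ(\theta^k(t)),\qquad U(t)=\sum_{k\ge1}\mu_kZ(\theta^k(t)),\qquad \mu_k=(1-\ka)\ka^{k-1}.
\end{equation}
Thus $U(t)$ is a convex combination of past values of $Z$, and $0\le t-\theta^k(t)\le kr$. Define the \emph{effective coefficients}
\[
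b_i=\frac{\hat b_i-\ka a_i}{1-\ka},\qquad \nu_i=\frac{\hat\nu_i+\ka\sigma_i}{1-\ka}.
\]
Then \eqref{eq} becomes
\begin{equation}\label{eqZ}
dZ=(-a_\al Z+b_\al U)\,dt+(\sigma_\al Z+\nu_\al U)^\top dw .
\end{equation}
Its coefficients are Lipschitz in the supremum norm of the past of $Z$. Picard iteration therefore gives a unique solution, continuous on $[0,\infty)$ and with $\E\sup_{s\le t}Z(s)^2<\infty$. Through \eqref{series}, Eq.~\eqref{eq} is well posed for every delay.

\begin{defn}
Eq.~\eqref{eq} is \emph{stable} for the delay $\delta$ if there are $K,\lambda>0$ such that
\begin{equation}\label{stab}
\E X(t)^2\le Ke^{-\lambda t}\E\|\xi\|^2\qquad\text{for all }\xi,\ i_0,\text{ and }t\ge0 .
\end{equation}
It is \emph{absolutely stable} if it is stable for every delay, whatever its bound $r$.
\end{defn}

\section{Stability of the exact solutions}\label{sec:exact}

Define
\[
F_i(\rho)=-2a_i+|\sigma_i|^2+|\nu_i|^2+2(b_i+\sigma_i^\top\nu_i)\rho .
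\]
Let $a,b,\beta,\gamma_0,\gamma_1$ be the $\pi$-averages of $a_i$, $b_i$, $b_i+\sigma_i^\top\nu_i$, $2a_i-|\sigma_i|^2$, $|\nu_i|^2$, respectively. Put
\[
F(\rho)=\sum_i\pi_iF_i(\rho)=-\gamma_0+\gamma_1+2\beta\rho,\qquad \rho_*=\frac{b\wedge0}{a}\quad(\text{for }a>0).
\]
Our criterion is the following condition.
\begin{itemize}
\item[(C)] $a>0$, $F(1)<0$, and $F(\rho_*)\le0$.
\end{itemize}
Since $F(1)=-2(a-b)+\sum_i\pi_i|\sigma_i+\nu_i|^2$, it implies $b<a$. Two lemmas prepare the proof of sufficiency, and two more the proof of necessity.

\begin{lem}\label{avg}
Let $H$ be a continuous It\^o process on $[0,t]$ with $\E\sup|H|<\infty$, whose drift $\dot H$ satisfies $\E|\dot H(s)|\le L$ for all $s\le t$. For every $\varphi:\M\to\R$,
\[
\big|\E[H(t)\varphi(\al(t))]-(\pi\varphi)\E H(t)\big|\le\|\varphi\|\big(\chi(t)\E|H(0)|+L\tau(Q)\big).
\]
\end{lem}

\begin{proof}
The process $N(s)=(e^{(t-s)Q}\varphi)(\al(s))-\pi\varphi$ is a martingale of finite variation, and $|N(s)|\le\|\varphi\|\chi(t-s)$. Since $H$ is continuous, $HN-\int\dot HN\,ds$ is a local martingale. It has an integrable supremum, so it is a martingale. Take expectations at $0$ and $t$.
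\end{proof}

\begin{lem}\label{comp}
Assume {\rm(C)} and let $r>0$. There is $\eta\in(0,1)$, depending only on the coefficients, $\pi$, and $r$, with the following property. Let $Q\in\mathcal Q_\pi$ satisfy $\tau(Q)\le\eta$. Let $Z$ be a measurable adapted process on $[-r,\infty)$ with $\E\sup_{s\le t}Z(s)^2<\infty$ for all $t$, and put $M(t)=\sup_{s\le t}\E Z(s)^2$. Suppose that for $t\ge0$,
\begin{equation}\label{pert}
dZ=(-a_\al Z+b_\al U+\phi)\,dt+(\sigma_\al Z+\nu_\al U+\psi)^\top dw,\qquad U(t)=\sum_{k\ge1}\mu_kZ(\theta_k(t)),
\end{equation}
where the $\theta_k\ge-r$ are Borel functions with $0\le t-\theta_k(t)\le kr$, and
\[
\|\phi(t)\|_2+\|\psi(t)\|_2\le\eta\sqrt{M(t)} .
\]
Then $M(t)\le\eta^{-2}M(0)$ for all $t\ge0$. If $F(\rho_*)<0$, then $\eta$ can be chosen independently of $r$.
\end{lem}

\begin{proof}
Write $\Gamma(t,s)=\E Z(t)Z(s)$ and $m(t)=\Gamma(t,t)$. Suppose that the conclusion fails. After multiplying $Z,\phi,\psi$ by a constant, we can find $T>0$ such that
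\[
m(T)=1,\qquad m\le1\ \text{ on }[-r,T],\qquad m\le\eta^2\ \text{ on }[-r,0].
\]
All times below are at most $T$. The constants $C$, and those implied by $O(\cdot)$, depend only on the coefficients and $\pi$.

\medskip\noindent{\bf Step 1: moment equations.}
Apply Lemma \ref{avg} to $H(t)=Z(t\wedge s)Z(t\wedge s')$. Its drift is bounded in $L^1$ by $C$, and $\E|H(0)|\le\eta^2$. Hence, for $t\ge0$ and $s,s'\le t$,
\[
\E\big[\varphi(\al(t))Z(s)Z(s')\big]=(\pi\varphi)\Gamma(s,s')+O(\eta\|\varphi\|).
\]
This estimate passes to convex combinations, and so to products involving $U(t)$. Also $\E U(t)^2\le\sum_k\mu_km(\theta_k(t))$ by convexity. It\^o's formula now gives, for $s\ge0$ and almost every $t\ge s$,
\begin{align}
\partial_t\Gamma(t,s)&=-a\Gamma(t,s)+b\sum_k\mu_k\Gamma(\theta_k(t),s)+O(\eta),\label{cross}\\
m'(t)&\le-\gamma_0m(t)+\sum_k\mu_k\big[2\beta\,\Gamma(t,\theta_k(t))+\gamma_1m(\theta_k(t))\big]+C\eta .\label{diag}
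\end{align}

\noindent{\bf Step 2: a lower bound for cross moments.}
We claim that
\begin{equation}\label{key}
\Gamma(t,s)\ge\rho_*+e^{-a(t-s)}\big(m(s)-\rho_*\big)-C\eta,\qquad -r\le s\le t\le T .
\end{equation}
For $s<0$ this follows from $|\Gamma(t,s)|\le\eta$, $m(s)\le\eta^2$, and $\rho_*\le0$. For $s\ge0$, integrating \eqref{cross} gives
\begin{equation}\label{voc}
\Gamma(t,s)=e^{-a(t-s)}m(s)+b\int_s^te^{-a(t-u)}\sum_k\mu_k\Gamma(\theta_k(u),s)\,du+O(\eta).
\end{equation}
If $b<0$, inserting $\Gamma\le1$ yields \eqref{key}. If $b\ge0$, let $\ell\le1$ be the supremum of the negative part of the symmetric function $\Gamma$ on $[-r,T]^2$. By \eqref{voc} and the bound for $s<0$, we have $\ell\le(b/a)\ell+C\eta$. Since $b<a$, this gives $\ell\le C\eta$. Substituting in \eqref{voc} proves \eqref{key} with $\rho_*=0$.

\medskip\noindent{\bf Step 3: the contradiction.}
We show that, for a constant $\omega>0$ independent of $\eta$,
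\begin{equation}\label{decr}
m'(t)\le\gamma_0(1-m(t))-\omega+C\eta\qquad\text{for almost every }t\in[0,T].
\end{equation}
If $\beta\ge0$, use $\Gamma\le1$ in \eqref{diag} and take $\omega=-F(1)$. If $\beta<0$, then \eqref{key} gives
\[
2\beta\Gamma(t,s)+\gamma_1m(s)\le2\beta\rho_*+\gamma_1-\Big[\gamma_1(1-m(s))+2|\beta|e^{-a(t-s)}(m(s)-\rho_*)\Big]+C\eta .
\]
The bracket is nonnegative and affine in $m(s)\in[0,1]$. For $s=\theta_1(t)\ge t-r$, it is therefore at least
\[
\omega_r=\min\big\{\gamma_1+2|\beta\rho_*|e^{-ar},\ 2|\beta|e^{-ar}\big\}.
\]
This number is positive, because $\gamma_1=0$ forces $b=\beta<0$ and hence $\rho_*\ne0$. So \eqref{decr} holds with $\omega=-F(\rho_*)+\mu_1\omega_r$. If $F(\rho_*)<0$, we may instead take $\omega=-F(\rho_*)$, which does not involve $r$.

Choose $\eta$ with $C\eta\le\omega/2$. By \eqref{decr}, $m$ is strictly decreasing on a left neighborhood of $T$. This contradicts $m\le1=m(T)$.
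\end{proof}

Destabilizing delays will be obtained from the recursion
\begin{equation}\label{rec}
Z_{n+1}=\Phi_nZ_n+\Psi_nZ_{\vartheta(n)},\qquad n\ge0 .
\end{equation}
Here $\Phi_n,\Psi_n$ are square integrable and are accompanied by an irreducible aperiodic chain $\{\al_n\}$ on $\M$ with stationary distribution $\pi$. Given the past, the law of $(\Phi_n,\Psi_n,\al_{n+1})$ depends only on $\al_n$. We abbreviate $\Phi_0,\Psi_0$ to $\Phi,\Psi$.

A \emph{schedule} is an integer sequence $\vartheta$ whose lags $n-\vartheta(n)$ are nonnegative and periodic, and which satisfies $\vartheta(\vartheta(n))=\vartheta(n)$ whenever $\vartheta(n)\ge0$. It is \emph{expanding} if $\limsup n^{-1}\ln\E Z_n^2>0$ for some deterministic initial values and some initial mode.

Let $\mathbf Z_n=(Z_{n-N},\dots,Z_n)^\top$, where $N$ is the largest lag. Over one period, the tuple $(\E[\mathbf Z_n\mathbf Z_n^\top\one_{\{\al_n=i\}}])_{i\in\M}$ is transformed by a linear \emph{period map}. The tuples arising from deterministic data span all tuples of symmetric matrices. Hence a schedule is expanding exactly when its period map has spectral radius greater than $1$.

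\begin{lem}\label{random}
Let $\rho\in[0,1]$, and define matrices $A$ and $B$ by
\[
A_{ij}=\E_i\big[\big((1-\rho)\Phi^2+\rho(\Phi+\Psi)^2\big)\one_{\{\al_1=j\}}\big],\qquad B_{ij}=(1-\rho)\E_i\big[\Psi^2\one_{\{\al_1=j\}}\big].
\]
Suppose that $\E_i\prod_{k<n}(\Phi_k+\Psi_k)^2\to0$ for every $i$, and that $\sum_{l\ge0}\pi BA^l\one\in(1,\infty]$. Then there is an expanding schedule.
\end{lem}

\begin{proof}
Choose $L$ with $S=\sum_{l<L}\pi BA^l\one>1$. Then choose an integer $J\ge2$ and $\eta\in(0,1)$ such that
\[
g=(1-1/J)(1-\eta)^3S>1 .
\]

\noindent{\bf Step 1: a random construction.}
A \emph{segment} consists of $L'\ge1$ undelayed steps, with $\vartheta(n)=n$, followed by $L$ free steps. A \emph{block} consists of $J$ segments. During a block we store the values $V=(V_1,\dots,V_J)^\top$ that $Z$ took at the ends of the segments of the preceding block. For the first block these are initial values. In particular, the block starts from $V_J$. Each stored nonnegative index begins a segment, so it is fixed by $\vartheta$, as a schedule requires.

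At each free step $n$, draw a Bernoulli variable $I_n$ with mean $\rho$ and a uniform index $j_n\in\{1,\dots,J\}$, independently of each other and of everything else. Use the current value if $I_n=1$, and use $V_{j_n}$ otherwise. On undelayed steps set $I_n=1$. With $\bar V=J^{-1}\sum_jV_j$ and $\zeta_n=V_{j_n}-\bar V$, the recursion reads
\[
Z_{n+1}=(\Phi_n+I_n\Psi_n)Z_n+(1-I_n)\Psi_n(\bar V+\zeta_n).
\]
Fix $L'$ so large that the following hold for every mode at the start of a segment. First, the law of the mode at each free step is at least $(1-\eta)\pi$ componentwise. Second, the product of the multipliers $\Phi_n+I_n\Psi_n$ over the segment has second moment at most $\eta^2$. This is possible by ergodicity and the first hypothesis, since $L$ is fixed.

\medskip\noindent{\bf Step 2: the spread of the stored values grows.}
Condition on the past at the start of a block, and let $V'$ be the new stored vector. The $\zeta_n$ are independent and centered, with variance
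\[
D(V)=J^{-2}\sum_{j<j'}(V_{j'}-V_j)^2 .
\]
Fix $j<j'$. The difference $V'_{j'}-V'_j$ is an affine function of the $\zeta_n$, with coefficients independent of them. Its second moment is therefore at least $D(V)$ times the sum of the second moments of the coefficients of the $\zeta_n$.

For a free step $n$ of segment $j'$ that is followed by $l$ further steps of that segment, the coefficient is
\[
(1-I_n)\Psi_n\prod_{k=n+1}^{n+l}(\Phi_k+I_k\Psi_k).
\]
Its second moment is at least $(1-\eta)\pi BA^l\one$. Thus segment $j'$ contributes at least $(1-\eta)S$.

For a free step of segment $j$, the same expression is multiplied by $\Pi-1$, where $\Pi$ is the product of the multipliers over segments $j+1,\dots,j'$. Given the past at the end of segment $j$, the second moment of $\Pi$ is at most $\eta^2$, so that of $\Pi-1$ is at least $(1-\eta)^2$. Thus segment $j$ contributes at least $(1-\eta)^3S$. Summing over the $J(J-1)/2$ pairs gives
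\begin{equation}\label{spread}
\E D(V')\ge gD(V).
\end{equation}

\noindent{\bf Step 3: a deterministic periodic choice.}
Each of the finitely many outcomes $c$ of the draws in one block defines a linear map $\T_c$ on the tuples $(\E[VV^\top\one_{\{\al=i\}}])_i$. Let $\bar\T$ be the mean of $\T_c$. Since $D$ is a quadratic form, iteration of \eqref{spread} shows that $\bar\T$ has spectral radius at least $g$.

The series $\sum_kz^k\operatorname{tr}\bar\T^k$ then has a pole in $|z|<1$, so the numbers $\operatorname{tr}\bar\T^k$ are unbounded. They are averages of the numbers $\operatorname{tr}(\T_{c_k}\cdots\T_{c_1})$. Hence some product has a trace whose modulus exceeds the dimension of the space, and so has spectral radius greater than $1$. Repeating $c_1,\dots,c_k$ periodically gives an expanding schedule.
\end{proof}

When there is one mode, the pairs $(\Phi_n,\Psi_n)$ are independent and identically distributed. In this case we put
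\begin{equation}\label{P}
p=\E\Phi,\quad q=\E\Psi,\quad P(\rho)=\E\Phi^2+\E\Psi^2+2\rho\,\E[\Phi\Psi],\quad \rho_0=\frac{q\wedge0}{1-p}\ \ (\text{for }p<1).
\end{equation}

\begin{lem}\label{iid}
Suppose that there is one mode, $p>0$, and $P(1)<1$. If $p\ge1$, or if $p<1$ and $P(\rho_0)>1$, then there is an expanding schedule.
\end{lem}

\begin{proof}
If $p<1$ and $q\ge0$, then $P(0)>1>P(1)$. Hence $\E\Psi^2>\max\{0,1-\E\Phi^2\}$, and Lemma \ref{random} applies with $\rho=0$.

In the other cases, let $y_0=1$ and $y_{n+1}=\Phi_ny_n+\Psi_n$. The holding schedule $\vartheta(n)=L\lfloor n/L\rfloor$ gives $\E Z_{kL}^2=(\E y_L^2)^kZ_0^2$. So it suffices to find $L$ with $\E y_L^2>1$. We have $p+q<1$, because $P(1)<1$, and
\begin{equation}\label{mean}
\E y_n=1+(p+q-1)\sum_{l<n}p^l .
\end{equation}
If $p\ge1$, this tends to $-\infty$ and we are done. If $p<1$ and $q<0$, it tends to $\rho_0<0$, and $P(\rho_0)>P(1)$ gives $\E[\Phi\Psi]<0$. Therefore
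\[
\E y_{n+1}^2=\E\Phi^2\,\E y_n^2+f+o(1),\qquad f=2\rho_0\E[\Phi\Psi]+\E\Psi^2>\max\{0,1-\E\Phi^2\}.
\]
The number $\ell=\liminf\E y_n^2$ satisfies $\ell\ge\ell\,\E\Phi^2+f$, which is impossible for $\ell\in[0,1]$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Fix the coefficients of Eq.~\eqref{eq}, with $\ka\in[0,1)$, and a positive probability vector $\pi$.
\begin{itemize}
\item[\rm(a)] Suppose that {\rm(C)} holds. For every $r>0$ there are $\tau_0,K,\lambda>0$ such that \eqref{stab} holds for all delays bounded by $r$ and all $Q\in\mathcal Q_\pi$ with $\tau(Q)\le\tau_0$. If $F(\rho_*)<0$, then $\tau_0$ can be chosen independently of $r$, so the equation is absolutely stable for these generators.
\item[\rm(b)] Suppose that {\rm(C)} fails. There are a periodic piecewise linear delay and $\tau_1>0$ such that, with this delay, the equation is not stable for any $Q\in\mathcal Q_\pi$ with $\tau(Q)\le\tau_1$.
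\end{itemize}
\end{thm}

\begin{proof}
{\bf Step 1: sufficiency.}
Take $\tau_0=\eta$ from Lemma \ref{comp}. Put $\tilde Z(t)=e^{\lambda t/2}Z(t)$, and form $\tilde U$ and $\tilde M$ from $\tilde Z$ with $\theta_k=\theta^k$. Then
\begin{equation}\label{weight}
\big\|e^{\lambda t/2}U(t)-\tilde U(t)\big\|_2\le\sqrt{\tilde M(t)}\,\sum_k\mu_k\big(e^{\lambda kr/2}-1\big),
\end{equation}
and the sum tends to $0$ as $\lambda\downarrow0$. The process $\tilde Z$ satisfies \eqref{pert} with
\[
\phi=\tfrac\lambda2\tilde Z+b_\al\big(e^{\lambda t/2}U-\tilde U\big),\qquad \psi=\nu_\al\big(e^{\lambda t/2}U-\tilde U\big).
\]
For small $\lambda$, chosen independently of $\delta$ and $Q$, Lemma \ref{comp} gives $\E Z(t)^2\le4\eta^{-2}e^{-\lambda t}\E\|\xi\|^2$ for $t\ge-r$. We may also assume $\ka e^{\lambda r/2}<1$. The first series in \eqref{series} then yields \eqref{stab}. This proves (a).

\medskip\noindent{\bf Step 2: the case $F(1)\ge0$.}
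Take $\delta=0$ and $Z(0)=1$. Conditioning on $\al$ and using Jensen's inequality, we get
\[
\sum_i\pi_i\E_iZ(t)^2=\sum_i\pi_i\E_i\exp\int_0^tF_{\al(s)}(1)\,ds\ge e^{tF(1)}\ge1
\]
for every $Q\in\mathcal Q_\pi$. So in proving (b) we may assume that $F(1)<0$, and that either $a\le0$, or $a>0$ and $F(\rho_*)>0$.

\medskip\noindent{\bf Step 3: from schedules to delays.}
Given $h>0$ and a schedule $\vartheta$, set
\[
\delta(t)=t-h\vartheta(n)\qquad\text{for }nh\le t<(n+1)h .
\]
This delay is periodic and piecewise linear. It satisfies $\theta^2=\theta$, so $U(t)=Z(h\vartheta(n))$ on the same interval. Hence $Z_n=Z(nh)$ and $\al_n=\al(nh)$ obey \eqref{rec}. Here $(\Phi_n,\Psi_n)$ is the value at time $(n+1)h$ of the solution of
\begin{equation}\label{hold}
dx=-a_\al x\,dt+x\,\sigma_\al^\top dw,\qquad dy=(-a_\al y+b_\al)\,dt+(\sigma_\al y+\nu_\al)^\top dw
\end{equation}
started from $(1,0)$ at time $nh$. Any finite list of initial values $Z_n$, $n\le0$, is realized by a continuous $\xi$. An expanding schedule therefore gives a delay for which \eqref{eq} is not stable.

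\medskip\noindent{\bf Step 4: the averaged equation.}
Consider the one-mode equation with effective drift coefficients $a,b$ and effective noise vectors $(\sqrt{\pi_i}\sigma_i)_i$, $(\sqrt{\pi_i}\nu_i)_i\in\R^{dm_0}$. It has the same function $F$. By It\^o's formula in \eqref{hold}, its recursion satisfies
\[
p=e^{-ah},\qquad q=b\int_0^he^{-as}ds,\qquad P(\rho)=1+hF(\rho)+O(h^2)
\]
for each fixed $\rho$. If $a\le0$, then $p\ge1$. If $a>0$, then $\rho_0=\rho_*$. In either case Lemma \ref{iid} applies for small $h$. Fix such an $h$ and an expanding schedule, and let $\T$ be its period map.

\medskip\noindent{\bf Step 5: fast switching.}
Use the same $h$ and schedule in the switching equation. For the solution of \eqref{hold} on $[0,h]$, the vector $W=(1,x,y,x^2,xy,y^2)^\top$ has drift $\Lambda_{\al(t)}W$ for certain matrices $\Lambda_i$. Their average $\Lambda=\sum_i\pi_i\Lambda_i$ is the corresponding matrix of the averaged equation. Moreover, $\E|W|$ is bounded on $[0,h]$ uniformly in $Q$. Writing $\tau=\tau(Q)$, we obtain from Lemma \ref{avg}
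\begin{align*}
\tfrac d{dt}\E_iW(t)&=\Lambda\,\E_iW(t)+O(\chi(t)+\tau),\\
\E_i\big[W(h)\one_{\{\al(h)=j\}}\big]&=\pi_j\E_iW(h)+O(\chi(h)+\tau).
\end{align*}
Since $\int_0^h\chi\le\tau$ and $\chi(h)\le\tau/h$, it follows that
\[
\E_i\big[W(h)\one_{\{\al(h)=j\}}\big]=\pi_je^{h\Lambda}W(0)+O(\tau).
\]
The period map is a polynomial in these moments. As $\tau\to0$, it therefore converges to the map $(G_i)_i\mapsto\big(\pi_j\T(\sum_iG_i)\big)_j$. Every eigenvalue of $\T$ is an eigenvalue of this limit. By continuity of the spectral radius, the schedule is expanding for all small $\tau$. This proves (b).
\end{proof}

With one mode we have $\tau(Q)=0$, which gives the following.

\begin{cor}\label{cor}
Let $m_0=1$ and $\ka\in[0,1)$. Eq.~\eqref{eq} is absolutely stable if and only if {\rm(C)} holds. In that case $K$ and $\lambda$ depend on the delay only through its bound.
\end{cor}

Could a chain of moderate speed succeed where all fast chains fail? When every $b_i$ is nonnegative, the next theorem rules this out, except possibly in the borderline case $\Delta=0$.

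\begin{thm}\label{anyQ}
Let $\Delta=\max_{0\le\rho\le1}\min_{i\in\M}F_i(\rho)$.
\begin{itemize}
\item[\rm(a)] If $\Delta>0$, then Eq.~\eqref{eq} is not absolutely stable for any irreducible generator.
\item[\rm(b)] If $\Delta<0$ and $b_i\ge0$ for all $i$, then there is a positive $\pi$ such that Eq.~\eqref{eq} is absolutely stable for every $Q\in\mathcal Q_\pi$ with $\tau(Q)$ sufficiently small.
\end{itemize}
\end{thm}

\begin{proof}
(a) Choose $\rho\in[0,1]$ with $F_i(\rho)>0$ for all $i$, and suppose that the equation is absolutely stable for some irreducible $Q$. Form the matrices $A,B$ of Lemma \ref{random} for the recursion given by \eqref{hold}. The linear equations for $\E_i[W(t)\one_{\{\al(t)=j\}}]$ give
\[
A+B=I+h\big(Q+\operatorname{diag}(F_i(\rho))\big)+O(h^2).
\]
Since $\pi Q=0$, we can fix $h,\eta>0$ with $\pi(A+B)\ge(1+\eta)\pi$.

By absolute stability, the second moments tend to zero under the schedule $\vartheta(n)=n$. This is the first hypothesis of Lemma \ref{random}. If $B=0$, then $A$ is the second-moment matrix of that schedule, and $\pi A\ge(1+\eta)\pi$ is a contradiction. Thus $B\ne0$ and $\rho<1$. Since $\Phi>0$, all entries of $A$ are positive.

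If $A$ has spectral radius at least $1$, then $\sum_l\pi BA^l\one=\infty$ by the Perron--Frobenius theorem. Otherwise,
\[
\sum_{l\ge0}\pi BA^l\one\ge\sum_{l\ge0}\big(\pi(I-A)+\eta\pi\big)A^l\one\ge1+\eta .
\]
In both cases Lemma \ref{random} produces an expanding schedule, a contradiction.

(b) The function $\sum_i\pi_iF_i(\rho)$ is affine in $\pi$ and in $\rho$. By the minimax theorem, some probability vector $\pi$ gives $F(0)<0$ and $F(1)<0$. After a small perturbation it is positive. Now $F(0)<0$ implies $a>0$, and $b\ge0$ implies $\rho_*=0$. Apply Theorem \ref{main}(a).
\end{proof}

\begin{rem}\label{compare}
For Eq.~\eqref{eq}, the hypotheses of \cite[Theorem 3.2]{YT} imply $F(\pm1)<0$, whatever the irreducible generator. Indeed, evaluating assumption (H) of that paper at $x-\ka y=1$, $(1-\ka)y=\pm1$ gives $F_i(\pm1)+\sum_jq_{ij}p_j/p_i<0$ for its weights $p_i>0$. The last sum is at least $\sum_jq_{ij}\ln p_j$, whose $\pi$-average is zero.

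Two cases of \eqref{test} with $a>0$ show the size of the gap. If $b=0$ and $\nu=-\sigma$, then \eqref{halanay} reads $\sigma^2<a/2$, while the exact condition is $\sigma^2\le a$. If $b<0$ and $\nu=0$, then \eqref{halanay} reads $\sigma^2<2(a-|b|)$, while the exact condition is $\sigma^2\le2(a^2-b^2)/a$.
\end{rem}

\section{Stability of EM approximations}\label{sec:num}

Fix a step $\e>0$. Put $N=\lfloor r/\e\rfloor$, $R_n=\lfloor\delta(n\e)/\e\rfloor$, $\al_n=\al(n\e)$, and $\Delta w_n=w((n+1)\e)-w(n\e)$. Let $\vartheta(n)=n-R_n$ for $n\ge0$ and $\vartheta(n)=n$ for $n<0$. Starting from $Y_n=\xi(n\e)$ for $-N\le n\le0$, we set
\[
Z_n=Y_n-\ka Y_{\vartheta(n)},\qquad U_n=(1-\ka)Y_{\vartheta(n)},
\]
and define the EM scheme by
\begin{equation}\label{EM}
Z_{n+1}=Z_n+(-a_{\al_n}Z_n+b_{\al_n}U_n)\e+(\sigma_{\al_n}Z_n+\nu_{\al_n}U_n)^\top\Delta w_n .
\end{equation}
One recovers $Y_{n+1}$ as $Z_{n+1}+\ka Y_{\vartheta(n+1)}$ if $R_{n+1}\ge1$, and as $Z_{n+1}/(1-\ka)$ otherwise. The \emph{drift-implicit scheme} replaces $-a_{\al_n}Z_n$ by $-a_{\al_n}Z_{n+1}$. The identities \eqref{series} hold with $Y$ and $\vartheta$ in place of $X$ and $\theta$. Stability and absolute stability are defined by \eqref{stab}, with $Y_n$ and $n\e$ in place of $X(t)$ and $t$.

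Without switching, both schemes are covered by one lemma.

\begin{lem}\label{disc}
Consider the scheme $Z_{n+1}=\Phi_nZ_n+\Psi_nU_n$, where $(\Phi_n,\Psi_n)$ is a fixed square-integrable function of $\Delta w_n$. Use the notation \eqref{P} and assume $p>0$. The scheme is absolutely stable if and only if
\[
p<1,\qquad P(1)<1,\qquad P(\rho_0)\le1 .
\]
\end{lem}

\begin{proof}
The zero delay shows that $P(1)<1$ is necessary. Every schedule is produced by some delay and gives $U_n=Z_{\vartheta(n)}$. Hence the other two conditions are necessary by Lemma \ref{iid}.

For sufficiency, let $\eta\in(0,1)$, replace $Z_n$ by $e^{\lambda n\e/2}Z_n$, and form $U_n=\sum_j\mu_jZ_{\vartheta^j(n)}$ from the new sequence. Write $\Gamma(k,l)=\E Z_kZ_l$, $m_k=\Gamma(k,k)$, and $M_n=\max_{k\le n}m_k$. As in \eqref{weight}, for small $\lambda$ we have
\[
Z_{n+1}=\Phi_nZ_n+\Psi_nU_n+\phi_n,\qquad\|\phi_n\|_2\le\eta\sqrt{M_n}.
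\]
In particular $M_{n+1}\le CM_n$, where $C$ denotes constants depending only on the law of $(\Phi,\Psi)$.

We may assume $M_0>0$. Suppose that $M_n\ge\eta^{-2}M_0$, and normalize $M_n=1$. For $0\le l\le k\le n$,
\[
\Gamma(k,l)=p^{k-l}m_l+q\sum_{i=l}^{k-1}p^{k-1-i}\,\E[U_iZ_l]+O(\eta),
\]
while $|\Gamma(k,l)|\le\eta$ for $l<0$. If $q<0$, we insert $\E[U_iZ_l]\le1$. If $q\ge0$, the largest negative part $\ell$ of $\Gamma$ satisfies $\ell\le q\ell/(1-p)+C\eta$. Since $P(1)<1$ implies $q<1-p$, this gives $\ell\le C\eta$. In both cases,
\[
\Gamma(n,l)\ge\rho_0+p^{n-l}(m_l-\rho_0)-C\eta,\qquad -N\le l\le n .
\]
Put $c=\E[\Phi\Psi]$. By convexity,
\[
m_{n+1}\le\E\Phi^2+\sum_j\mu_j\big[2c\,\Gamma(n,\vartheta^j(n))+\E\Psi^2\,m_{\vartheta^j(n)}\big]+C\eta .
\]
If $c\ge0$, the right side is at most $P(1)+C\eta$. If $c<0$, then $\E\Psi^2>0$, and the bracket with index $l=\vartheta^j(n)$ is at most
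\[
2c\rho_0+\E\Psi^2-\big[\E\Psi^2(1-m_l)+2|c|p^{n-l}(m_l-\rho_0)\big]+C\eta .
\]
The subtracted term is nonnegative, and $n-l\le N$ for $j=1$. Hence
\[
m_{n+1}\le P(\rho_0)-\mu_1\min\{\E\Psi^2,\,2|c|p^N\}+C\eta .
\]
For small $\eta$ we obtain $m_{n+1}<1$ in either case, so $M_{n+1}=M_n$. Consequently $\sup_nM_n\le C\eta^{-2}M_0$. Removing the weight and using \eqref{series} completes the proof.
\end{proof}

\begin{thm}\label{num}
Let $m_0=1$ and $\ka\in[0,1)$.
\begin{itemize}
\item[\rm(a)] If $a\e<1$, the EM scheme \eqref{EM} is absolutely stable if and only if
\[
a>0,\qquad F(1)+\e(a-b)^2<0,\qquad F(\rho_*)+\e(a^2+b|b|)\le0 .
\]
If this holds for one such step, then Eq.~\eqref{eq} is absolutely stable.
\item[\rm(b)] If $a>0$, the drift-implicit scheme is absolutely stable if and only if
\[
F(1)<\e(a^2-b^2),\qquad F(\rho_*)\le\e(a^2-b^2).
\]
If Eq.~\eqref{eq} is absolutely stable, this holds for every $\e>0$.
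\end{itemize}
\end{thm}

\begin{proof}
For the EM scheme, $\Phi=1-a\e+\sigma_1^\top\Delta w_0$ and $\Psi=b\e+\nu_1^\top\Delta w_0$. Thus $p=1-a\e$, $q=b\e$, and
\[
P(\rho)-1=\e\big[F(\rho)+\e(a^2-2ab\rho+b^2)\big].
\]
For the implicit scheme, $p=(1+a\e)^{-1}$, $q=b\e p$, and
\[
P(\rho)-1=\e p^2\big[F(\rho)-\e(a^2-b^2)\big].
\]
For $a>0$, both have $q/(1-p)=b/a$ and hence $\rho_0=\rho_*$. Lemma \ref{disc} gives the two equivalences.

By \eqref{mean}, a holding period of $L$ steps multiplies the mean by a factor that tends to $b/a$ as $L\to\infty$. This applies both to the EM scheme and to the recursion given by \eqref{hold}. So absolute stability of either the EM scheme or the equation forces $|b|\le a$. The remaining assertions follow from Corollary \ref{cor}.
\end{proof}

\begin{rem}
Under (C) with $F(\rho_*)<0$, part (a) identifies exactly the steps below $1/a$ that preserve absolute stability, and all small steps do. On the boundary $F(\rho_*)=0$ with $b>-a$, none of them does, although the equation and the implicit scheme are absolutely stable.
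\end{rem}

For switching equations we have the following sufficient condition.

\begin{thm}\label{numswitch}
Assume {\rm(C)} with $F(\rho_*)<0$. There is $\tau_0>0$ with the following property. For every $Q\in\mathcal Q_\pi$ with $\tau(Q)\le\tau_0$, there is $\e_0>0$ such that the scheme \eqref{EM} is absolutely stable for all $\e\le\e_0$.
\end{thm}

\begin{proof}
Take $\tau_0=\eta$ from Lemma \ref{comp}, independent of $r$, and let $\e\le1$. For $t\in[n\e,(n+1)\e)$ with $n\ge0$, define $Z(t)$ by the right side of \eqref{EM}, with $t-n\e$ and $w(t)-w(n\e)$ in place of $\e$ and $\Delta w_n$. On $[-r-1,0)$, let $Z$ take the initial values $Z_n$ at their grid points and vanish elsewhere. Set $\theta_k(t)=\e\vartheta^k(n)$, so that $U(t)=U_n$ and $t-\theta_k(t)\le k(r+1)$.

We have
\[
\|Z(t)-Z_n\|_2\le C\sqrt\e\,(\|Z_n\|_2+\|U_n\|_2),\qquad \mathbb P(\al(t)\ne\al_n\mid\mathcal F_{n\e})\le\e\max_i|q_{ii}| .
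\]
Thus $Z$ satisfies \eqref{pert} with $\|\phi(t)\|_2+\|\psi(t)\|_2\le C_Q\sqrt\e\,(\|Z_n\|_2+\|U_n\|_2)$, where $C_Q$ does not depend on $r$. Choose $\e_0\le1$ with $3C_Q\sqrt{\e_0}\le\eta/2$.

Given $r$, pass to $\tilde Z=e^{\lambda t/2}Z$. For small $\lambda$ we have $e^{\lambda t/2}(\|Z_n\|_2+\|U_n\|_2)\le3\tilde M(t)^{1/2}$. By \eqref{weight}, the further errors caused by the weight are at most $(\eta/2)\tilde M(t)^{1/2}$ for small $\lambda$. Lemma \ref{comp}, with $r+1$ in place of $r$, and \eqref{series} give the result.
\end{proof}

In \eqref{EM}, the neutral term, the drift, and the diffusion use the same delayed value. The next example shows why this matters.

\begin{exm}\label{counter}
Let $\ka=1/2$ and $\sigma^2=7/2$, and consider
\[
dZ=-2Z\,dt+\sigma Z\,dw,\qquad Z(t)=X(t)-\ka X(t-\delta(t)),
\]
with scalar noise. Here $b=\nu_1=0$ and $F\equiv-1/2$. The equation is absolutely stable, and so is \eqref{EM} for $\e<1/8$. All the hypotheses of \cite[Theorem 4.3]{YT} hold, with $c_0=1/2$ and $c_1=c_2=0$ in the notation used there. That theorem asserts stability, for all small $\e=r/N$, of the scheme
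\begin{equation}\label{lag}
\hat Z_{n+1}=\hat Z_n+(-2\e+\sigma\Delta w_n)D_n,
\end{equation}
where $\hat Z_n=Y_n-\ka Y_{n-1-R_{n-1}}$ and $D_n=Y_n-\ka Y_{n-R_n}$.

Take $r=1$. Let $\delta(t)=1$ if $t$ is a quotient of two odd integers, and $\delta(t)=0$ otherwise. For odd $N$ and $\e=1/N$, we have $R_n=N$ for odd $n$ and $R_n=0$ for even $n$.

Let $H(n,l)$ be the value of $D_n$ in the noise-free recursion with $\hat Z_{l+1}=1$ and $Y_k=0$ for $k\le l$. By linearity, for deterministic initial data, $D_n$ is a deterministic term plus $\sum_{0\le l<n}H(n,l)\sigma D_l\Delta w_l$. Hence
\begin{equation}\label{renew}
\E D_n^2\ge\sigma^2\e\sum_{0\le l<n}H(n,l)^2\,\E D_l^2 .
\end{equation}
For $l<n\le l+N$, the noise-free recursion gives $D_n=(1-\ka)\hat Z_n$ for even $n$ and $D_n=\hat Z_n+\ka\hat Z_{n-1}$ for odd $n$. Two steps starting from an even index multiply $\hat Z$ by $1-4\e+O(\e^2)$. So $\hat Z_n=e^{-2(n-l)\e}+O(\e)$ in this range. Uniformly in $l$, as $N\to\infty$ through odd values,
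\[
\sigma^2\e\sum_{n=l+1}^{l+N}H(n,l)^2\longrightarrow\sigma^2(1+\ka^2)\int_0^1e^{-4t}dt=\frac{35}{32}\,(1-e^{-4})>1 .
\]
For large odd $N$, summing \eqref{renew} over $n$ shows that $\sum_n\E D_n^2$ is zero or infinite. With $\xi\equiv1$ we have $D_0=1/2$, so it is infinite, and then $\sum_n\E Y_n^2=\infty$.

Thus \eqref{lag} fails to be stable for arbitrarily small steps, and \cite[Theorem 4.3]{YT} does not hold for general Borel delays. Its proof applies assumption (H) with $Y_{n-1-R_{n-1}}$ in the neutral term and $Y_{n-R_n}$ in the other coefficients, whereas (H) requires the same argument in both places.
\end{exm}

\begin{exm}
Write $X_\delta=X(t-\delta(t))$, let $s\in\R$, and consider the two modes
\begin{align*}
d\big[X-\tfrac12X_\delta\big]&=\big(-2X+\tfrac52X_\delta\big)dt,\\
d\big[X-\tfrac12X_\delta\big]&=(-2X+X_\delta)\,dt+s(X-X_\delta)\,dw .
\end{align*}
Then $b_1=3$, $b_2=0$, $F_1(\rho)=-4+6\rho$, and $F_2(\rho)=-4+2s^2(1-\rho)$. By Corollary \ref{cor}, the first mode is not absolutely stable, and the second is absolutely stable exactly when $s^2\le2$. The two lines meet at $\rho=s^2/(3+s^2)$, so
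\[
\Delta=\frac{2(s^2-6)}{3+s^2}.
\]
For $2<s^2<6$, neither mode is absolutely stable, yet by Theorem \ref{anyQ} a suitable chain makes the switching equation absolutely stable. By Theorem \ref{numswitch}, the chain can be chosen so that the same is true of the scheme \eqref{EM} with small steps. For $s^2>6$, no irreducible chain makes the equation absolutely stable.
\end{exm}

\section{Concluding remarks}\label{sec:con}

For scalar linear equations with $0\le\ka<1$, stability under arbitrary delays is decided by the cross moments that a delay can produce. They fill the interval $[\rho_*,1]$, whereas the classical condition guards against all of $[-1,1]$. The same interval governs the two numerical schemes.

Several questions remain open. For negative or mode-dependent neutral coefficients, $U(t)$ is no longer a deterministic convex combination of past values, and our proof does not apply. For a prescribed generator of moderate speed, we have no exact criterion. We have also not determined the best decay rate for a given delay bound, or the analogue of $[\rho_*,1]$ for systems, where the cross moments are matrices.

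\begin{thebibliography}{99}
\small

\bibitem{AMR} J.A.D. Appleby, X. Mao, M. Riedle, Geometric Brownian motion with delay: mean square characterisation, \emph{Proc. Amer. Math. Soc.} 137 (2009) 339--348.

\bibitem{AT} J.A.D. Appleby, W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.

\bibitem{BB} C.T.H. Baker, E. Buckwar, On Halanay-type analysis of exponential stability for the $\theta$-Maruyama method for stochastic delay differential equations, \emph{Stoch. Dyn.} 5 (2005) 201--209.

\bibitem{Briat} C. Briat, Covariance systems on Hilbert spaces, arXiv:2612.42325.

\bibitem{CZ} Q. Chen, X. Zhou, Characterization of joint spectral radius via trace, \emph{Linear Algebra Appl.} 315 (2000) 175--188.

\bibitem{GXW} S. Gan, A. Xiao, D. Wang, Stability of analytical and numerical solutions of nonlinear stochastic delay differential equations, arXiv:1301.5389.

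\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, New York, 1966.

\bibitem{Hig} D.J. Higham, Mean-square and asymptotic stability of the stochastic theta method, \emph{SIAM J. Numer. Anal.} 38 (2000) 753--769.

\bibitem{LL} G. Lan, Q. Liu, Mean square exponential stability of numerical methods for stochastic differential delay equations, arXiv:2306.12116.

\bibitem{Mao96} X. Mao, Razumikhin-type theorems on exponential stability of stochastic functional differential equations, \emph{Stochastic Process. Appl.} 65 (1996) 233--250.

\bibitem{NT} P.H.A. Ngoc, K. Tran, On stability of numerical solutions of neutral stochastic delay differential equations with time-dependent delay, \emph{Math. Meth. Appl. Sci.} 46 (2023) 11246--11261.

\bibitem{WG} X. Wang, S. Gan, The improved split-step backward Euler method for stochastic differential delay equations, arXiv:1107.0571.

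\bibitem{WSZM} Y. Wang, K. Sun, S. Zhou, X. Mao, Exponential stability of slow--fast stochastic systems with delay, arXiv:2610.19008.

\bibitem{YT} J. Yang, K.Q. Tran, Mean-square exponential stability of exact and numerical solutions for neutral stochastic delay differential equations with Markovian switching, arXiv:2511.21620.

\bibitem{YZ} G. Yin, Q. Zhang, \emph{Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach}, 2nd ed., Springer, New York, 2013.

\end{thebibliography}
\end{document}
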